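# A Rounding Proof of the Extended Formulation for Column Constrained Orbitopes with Two Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hojny, Pfetsch, and Schmitt gave an extended formulation for the convex hull of the binary matrices with two lexicographically sorted columns and exactly $k$ ones in each column. Their proof combines total unimodularity with disjunctive programming. In this note, we prove the same theorem from the definitions by rounding the partial sums of both columns with a common shift. The argument gives an explicit convex decomposition and also covers two columns with at most, or at least, $k$ ones each.

## 1. Introduction

In many binary programs, the variables form a matrix whose columns are interchangeable. A standard example is the partitioning of a graph into parts of equal size, where each column is the incidence vector of one part. Requiring the columns to be sorted removes this symmetry. Kaibel and Pfetsch [8] introduced *orbitopes* to study the requirement polyhedrally, and Hojny, Pfetsch, and Schmitt [6] combined it with a prescribed number of ones per column.

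We consider the case of two columns. Write $[m] := \{1,\dots,m\}$ and $[0] := \emptyset$. A binary $m\times 2$-matrix is *sorted* if its columns are equal or if the first row in which they differ is $(1,0)$. For $k\in[m]$, the *column constrained orbitope* is

$$C^{=k}_{m,2} := \operatorname{conv}\Big\{X\in\{0,1\}^{m\times 2} \;:\; X \text{ is sorted},\ \sum_{i=1}^m X_{i,j}=k,\ j\in[2]\Big\}.$$

The main result of [6], Theorem 2 there, is an extended formulation of this polytope of size $\mathcal O(m^2)$. The only earlier proof we know is the original one. It divides the vertices into $m+1$ classes and describes each class by a linear system. To show that these systems are integral, it transforms their coefficient matrices into node-arc incidence matrices, uses the total unimodularity of such matrices, and relies on the theorem of Hoffman and Kruskal [5]. The classes are then joined by Balas' theorem on unions of polyhedra [1].

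In this note, we replace the whole integrality argument by one formula, which is checked using only properties of the floor function. For a single column, the formula is the systematic sampling rule of Madow [9]. Our observation is that if both columns use the same shift, then they agree after rounding for as long as they agreed before, so their order survives. Proving integrality by dependent rounding is an established technique, see Bertsimas, Teo, and Vohra [3]. It is closely related to the geometric method of Zuckerberg [10], as simplified by Gupte et al. [4] and by Bärmann and Schneider [2], whose subroutine Match is a form of the same sampling rule. None of these results is assumed below.

## 2. Column Constrained Orbitopes

Let $m\in\mathbb N$ and $k\in[m]$. Following Kaibel and Loos [7], the *critical row* of a sorted matrix is the first row in which its columns differ, or $m+1$ if there is none. As in [6], we consider for each $\ell\in[m+1]$ the system

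$$\sum_{i=1}^m Z_{i,j}=k, \qquad j\in[2], \tag{1a}$$

$$Z_{i,1}=Z_{i,2}, \qquad i\in[\ell-1], \tag{1b}$$

$$(Z_{\ell,1},Z_{\ell,2})=(1,0), \qquad \text{if } \ell\le m, \tag{1c}$$

$$0\le Z_{i,j}\le 1, \qquad (i,j)\in[m]\times[2]. \tag{1d}$$

For a binary matrix, (1b) and (1c) say that it is sorted with critical row $\ell$. By definition, $C^{=k}_{m,2}$ is therefore the convex hull of the binary matrices that satisfy (1) for some $\ell$. We first reprove the integrality statement [6, Lemma 1].

**Lemma 1.** *For each $\ell\in[m+1]$, every real solution $Z$ of (1) is a convex combination of binary solutions of (1). In particular, $Z\in C^{=k}_{m,2}$.*

*Proof.* Let $S_{i,j} := Z_{1,j}+\dots+Z_{i,j}$ and $S_{0,j}:=0$. For $t\in[0,1)$, define the $m\times 2$-matrix $R(t)$ by

$$R_{i,j}(t) := \lfloor S_{i,j}+t\rfloor-\lfloor S_{i-1,j}+t\rfloor. \tag{2}$$

Then $R(t)$ is a binary solution of (1):

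- The sum of each column telescopes to $\lfloor k+t\rfloor-\lfloor t\rfloor=k$. This gives (1a).
- We have $S_{i,1}=S_{i,2}$ for $0\le i<\ell$. This gives (1b).
- The two arguments in (2) differ by $Z_{i,j}\in[0,1]$. Hence $R_{i,j}(t)\in\{0,1\}$, and $R_{i,j}(t)=Z_{i,j}$ whenever $Z_{i,j}\in\{0,1\}$. This gives (1c) and (1d).

For real $s$, the function $t\mapsto\lfloor s+t\rfloor$ on $[0,1)$ equals $\lfloor s\rfloor+1$ on an interval of length $s-\lfloor s\rfloor$ and equals $\lfloor s\rfloor$ elsewhere. Its integral is thus $s$, and so

$$\int_0^1 R_{i,j}(t)\,dt=S_{i,j}-S_{i-1,j}=Z_{i,j}.$$

Since $R$ is a step function with finitely many steps, $Z$ is a convex combination of its values, with the lengths of the steps as weights. □

The theorem now follows by scaling. This step is the usual argument behind disjunctive programming [1], and we give it in full.

**Theorem 2** (Hojny, Pfetsch, and Schmitt [6])**.** *For $m\in\mathbb N$ and $k\in[m]$, the polytope $C^{=k}_{m,2}$ is the set of all $X\in\mathbb R^{m\times 2}$ for which the following system has a solution $Y^\ell\in\mathbb R^{m\times 2}$, $\lambda^\ell\in\mathbb R$, $\ell\in[m+1]$:*

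$$X=\sum_{\ell=1}^{m+1}Y^\ell, \tag{3a}$$

$$\sum_{i=1}^m Y^\ell_{i,j}=k\lambda^\ell, \qquad (\ell,j)\in[m+1]\times[2], \tag{3b}$$

$$Y^\ell_{i,1}=Y^\ell_{i,2}, \qquad \ell\in[m+1],\ i\in[\ell-1], \tag{3c}$$

$$(Y^\ell_{\ell,1},Y^\ell_{\ell,2})=(\lambda^\ell,0), \qquad \ell\in[m], \tag{3d}$$

$$0\le Y^\ell_{i,j}\le\lambda^\ell, \qquad (\ell,i,j)\in[m+1]\times[m]\times[2], \tag{3e}$$

$$\sum_{\ell=1}^{m+1}\lambda^\ell=1. \tag{3f}$$

*Proof.* If a binary matrix $X$ satisfies (1) for some $\ell$, then (3) is solved by $Y^\ell=X$ and $\lambda^\ell=1$, with all other auxiliary variables zero. Since (3) is linear, taking convex combinations gives a solution for every $X\in C^{=k}_{m,2}$.

Conversely, suppose that (3) holds. By (3e), each $\lambda^\ell$ is nonnegative, and $\lambda^\ell=0$ forces $Y^\ell=0$. By (3a) and (3f),

$$X=\sum_{\ell\,:\,\lambda^\ell>0}\lambda^\ell\,\frac{Y^\ell}{\lambda^\ell}$$

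is therefore a convex combination. Dividing (3b)–(3e) by $\lambda^\ell$ shows that each matrix $Y^\ell/\lambda^\ell$ in this sum satisfies (1) for its index $\ell$. These matrices lie in $C^{=k}_{m,2}$ by Lemma 1, and hence so does $X$. □

To illustrate the rounding, take $m=4$ and $k=\ell=2$. For the matrix $Z$ on the left below, $R(t)$ is constant on each quarter of $[0,1)$, and (2) yields

$$\begin{pmatrix}1/2&1/2\\1&0\\1/4&3/4\\1/4&3/4\end{pmatrix}
=\frac14\begin{pmatrix}0&0\\1&0\\0&1\\1&1\end{pmatrix}
+\frac14\begin{pmatrix}0&0\\1&0\\1&1\\0&1\end{pmatrix}
+\frac14\begin{pmatrix}1&1\\1&0\\0&0\\0&1\end{pmatrix}
+\frac14\begin{pmatrix}1&1\\1&0\\0&1\\0&0\end{pmatrix}.$$

The proof also gives the formulations in [6] for the packing and covering versions $C^{\le k}_{m,2}$ and $C^{\ge k}_{m,2}$, where each column has at most or at least $k$ ones. Replace "$=$" in (1a) and (3b) by "$\le$" or "$\ge$", respectively. Column $j$ of $R(t)$ sums to $\lfloor S_{m,j}+t\rfloor$, which is at most $k$ if $S_{m,j}\le k$ and at least $k$ if $S_{m,j}\ge k$. All other steps are unchanged. A further variant with at most one 1-entry per row is discussed in [6] separately from the theorem, and we do not treat it here.

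## 3. Conclusions

We have proved the extended formulation of $C^{=k}_{m,2}$ for all $m\in\mathbb N$ and $k\in[m]$ without matrix transformations, total unimodularity, or any theorem on polyhedra. Rounding the partial sums with a common shift keeps the column sums, keeps the critical row, and is exact on average. Besides certifying membership, the proof turns each solution of (3) into an explicit convex combination of sorted binary matrices with $k$ ones per column.
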